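# Faithful Linear Bound Propagation Is PosSLP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure implementations of neural network verification work in fixed-point arithmetic and aim to return the verdict of the plaintext verifier. We ask what it costs to guarantee this. Linear bound propagation is regarded as a polynomial-time method, but that count charges one step per arithmetic operation. We prove that, in the bit model, *deciding whether Fast-Lin or CROWN/DeepPoly certifies a ReLU network is polynomial-time equivalent to PosSLP*, the sign problem for arithmetic circuits. This problem is not known to lie in the polynomial hierarchy, whereas exact robustness is in coNP. Hardness extends to optimized slopes and to the layerwise triangle relaxation. For Fast-Lin it holds on networks that have one input and compute a constant. For adaptive CROWN, it is already hard to distinguish a bound of $+1$ from a bound of $-1$. Unconditionally, we give certified networks of width 24 and depth $L$ on which every single-neuron certificate needs $2^{\Omega(L)}$-bit interval endpoints. Finally, the Fast-Lin bound can be approximated in polynomial time, and its worst-case error amplification is exactly $2\rho$ per layer at weight norm $\rho$.

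## 1 Introduction

Exact robustness verification of ReLU networks is coNP-complete [Katz et al., 2017], so scalable verifiers rely on relaxations. Linear bound propagation (LBP) encloses each ReLU between two lines and uses $O(L^2d^3)$ arithmetic operations at depth $L$ and width $d$ [Weng et al., 2018; Zhang et al., 2018].

Song et al. [2026] recently implemented LBP as a secure two-party computation, SecureCROWN. One of their two design goals is *faithfulness*: the fixed-point protocol should decide as the plaintext verifier does. With 26 fractional bits, they observe agreement on all their benchmarks. No fixed precision can give agreement on every network, but one would expect polynomial precision to do so. Polynomially many bits represent a network's output, its interval bounds, and even its true worst-case margin exactly. This raises the question we study:

> *Can any efficient protocol reproduce the verdict of linear bound propagation on every network?*

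We show that this is possible if and only if PosSLP is in BPP. The reason is that the relaxation slope $u/(u-\ell)$ depends on bounds computed from earlier slopes. This feedback lets the verifier multiply, although the network itself is piecewise linear.

Specifically, we prove the following.

1. LBP evaluates arbitrary arithmetic circuits exactly. Its verdict is therefore polynomial-time equivalent to PosSLP, and every verifier between LBP and the triangle relaxation is PosSLP-hard (Theorems 6.1 and 6.2).
2. The adaptive CROWN bound is PosSLP-hard to approximate with any additive error below 1 (Theorem 6.2).
3. Reproducing a positive verdict by a single-neuron relaxation can require exponentially many bits, with no complexity assumption (Theorem 6.4).
4. The bound used in SecureCROWN can be approximated efficiently. Once errors in the slopes are counted, its stability threshold is $\rho=1/2$, rather than the threshold $\rho=1$ obtained with fixed slopes (Theorem 6.5).

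## 2 Related Work

The parallel-line relaxation appears in Wong and Kolter [2018], Fast-Lin [Weng et al., 2018] and DeepZ [Singh et al., 2018]. CROWN [Zhang et al., 2018] and DeepPoly [Singh et al., 2019] choose the lower line adaptively, and Xu et al. [2021] optimize it. All are dominated by the triangle relaxation [Ehlers, 2017; Salman et al., 2019]. Cryptographic implementations of LBP use quantized arithmetic, both in two-party computation [Song et al., 2026] and in zero knowledge [Zhong et al., 2026]. Other work on finite precision concerns soundness for deployed networks [Szász et al., 2025] and exact verification in quantized settings [Alsmann et al., 2026].

Two papers are closest to ours. Jovanović et al. [2022] study how nonlinearly relaxed bounds depend on the weights, and show that CROWN is discontinuous. Their example contains the expressions $\sigma(z)-\sigma(z)$ and $1+\sigma(z)$, both of which we use. Their subject is training rather than the cost of evaluating a bound. Doron-Arad and Mossel [2026] encode straight-line programs in networks with polynomial activations, and show that exact evaluation and backpropagation for ReLU networks take polynomial time.

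PosSLP was introduced by Allender et al. [2009]. Hardness is known for semidefinite feasibility [Tarasov and Vyalyi, 2008] and recursive Markov chains [Etessami and Yannakakis, 2009]. From the latter we borrow the idea of storing complementary pairs of values at a doubly exponentially small scale. Building products from reciprocals is classical and is used, for example, by Abrahamsen et al. [2018].

To our knowledge, no earlier work gives evidence that a standard single-neuron verifier cannot be evaluated in polynomial time. The new ingredient is a pair of gadgets that make these verifiers perform exact divisions.

## 3 Preliminaries

### 3.1 Single-Neuron Relaxations

Let $\sigma(z)=\max(z,0)$. An $L$-layer network is given by
$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(t+1)}=W^{(t+1)}\sigma(z^{(t)})+b^{(t+1)}.$$
Its scalar output $f=z^{(L)}$ is the margin between two classes. A query $(x_0,\epsilon)$ specifies the box $\|x-x_0\|_\infty\le\epsilon$.

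**Relaxation Rules.** A verifier builds a polytope layer by layer. For a neuron with pre-activation $z$ and output $h$, let $[\ell,u]$ be the range of $z$ over the polytope built so far. If $\ell\ge0$, the verifier imposes $h=z$. Otherwise, if $u\le0$, it imposes $h=0$. In the remaining, *unstable*, case it imposes the chord
$$h\le\alpha(z-\ell),\qquad \alpha=\frac{u}{u-\ell},$$
together with a lower constraint that depends on the rule.

| Rule $R$ | Lower constraint | Used in |
|---|---|---|
| par | $h\ge\alpha z$ | Fast-Lin, DeepZ, SecureCROWN |
| zero | $h\ge0$ | CROWN with zero lower slope |
| ada | $h\ge z$ if $u+\ell>0$, else $h\ge0$ | CROWN, DeepPoly |
| tri | $h\ge0$ and $h\ge z$ | layerwise linear programming |

The certified bound $\underline f_R$ is the minimum of the output over the final polytope. Our constructions never meet the tie $u+\ell=0$ under ada, so the tie convention is immaterial.

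For the first three rules, backward substitution computes these ranges exactly. Indeed, the lower line lies below the chord on $[\ell,u]$, so each output in a layer can be placed on either line independently of the others.

**Affine Forms.** Under par, every variable is a form $c+\langle g,\eta\rangle$ in symbols $\eta_i\in[-1,1]$, with one symbol per input and per hidden neuron. The form has *centre* $c$, *radius* $r=\|g\|_1$ and range $[c-r,c+r]$. An unstable neuron with symbol $\eta_{\rm new}$ outputs
$$h=\alpha z+\mu(1+\eta_{\rm new}),\qquad \mu=-\alpha\ell/2. \tag{1}$$

**Derivations.** More generally, a *derivation* assigns two objects to each neuron, layer by layer. The first is an interval containing the range of $z$ over the relaxed set built so far. The second is a convex set in the $(z,h)$-plane containing the graph of $\sigma$ over that interval. The derivation *certifies* the query if the output is positive on the final relaxed set. This definition covers all choices of slopes and all outward rounding.

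**Lemma 3.1** (cf. Salman et al. [2019]). *The intervals of any derivation contain the triangle intervals, and its relaxed set contains the triangle polytope.*

This follows by induction on the layers, since the triangle constraints describe the convex hull of the graph of $\sigma$ over the triangle interval.

### 3.2 Straight-Line Programs

A straight-line program (SLP) of length $T\ge1$ starts from $n_0=1$. It defines each $n_t$ as the sum, difference or product of two earlier registers, and its value is $N=n_T$. **PosSLP** asks whether $N>0$.

Allender et al. [2009] show that PosSLP lies in the counting hierarchy and that the sum-of-square-roots problem is in $\mathrm P^{\rm PosSLP}$. See Meiburg [2026] for recent work on upper bounds. To our knowledge, PosSLP is not known to be in the polynomial hierarchy, nor is it known to be NP-hard.

## 4 Problem Formulation

**System Setup.** A model owner holds a network and a data owner holds a query. All numbers are rationals written in binary. As in Song et al. [2026], a dealer may supply correlated randomness, and the reference verifier is defined in exact arithmetic.

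**Problem Statement.** For a rule $R$, the problem $\mathrm{Verdict}_R$ asks whether $\underline f_R>0$.

**Definition 1** (Efficient faithful protocol). A protocol is *faithful* to $R$ if it answers $\mathrm{Verdict}_R$ correctly with probability at least $2/3$ on every instance. It is *efficient* if both parties and the dealer run in time polynomial in the instance length and the security parameter.

The protocol may use any algorithm and any number format. Our lower bounds do not use privacy.

## 5 Methodology

### 5.1 Overview

**Challenges.** We store numbers as the sizes of relaxed ranges, which raises two difficulties. *(1) No subtraction:* the radii of independent quantities add, whatever the signs of the weights. *(2) Correlation:* quantities with common ancestors need not reach their extremes together, and different rules track this dependence differently.

**Our Approach.** We store a value $v$ as two sizes, $1+v$ and $1-v$, so that negation is a swap. We then build a gate whose chord contributes a quotient, and cancel its linear terms with the complementary sizes. The *twin gadget* removes correlation by subtracting duplicate neurons. The *pinned gadget* instead makes all required extremes occur at just two points of the polytope.

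### 5.2 Building Blocks

**Fraction Circuits.** Fix $\kappa=1/64$. A *fraction circuit* is arranged in levels, and level 0 holds the single value 1. Every later gate has value
$$\mathsf G(P,Q)=\frac{\kappa P}{1+\kappa Q}.$$
Here $P$ and $Q$ are linear forms in the values of the previous level, each with coefficient $\ell_1$-norm at most 1. By induction, $|P|,|Q|\le1$, and every gate value has magnitude at most $1/63$. Put
$$\theta_T=2^{-36(2^T-1)}.$$

**Lemma 5.1.** *An SLP of length $T$ and value $N$ can be converted in polynomial time into a fraction circuit with $3T$ levels after level 0 and output $\theta_TN$. Each form has at most four nonzero coefficients, all in $\{\pm1,\pm\kappa\}$.*

**Wires.** A *wire* is an affine expression in the outputs of one network layer, or in the inputs. Each value $v$ of a level is represented by wires $w_v^+$ and $w_v^-$ of *size* $1+v$ and $1-v$. Each gadget specifies what size means.

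Call an affine form $A=A_0+\sum_vA_vv$ *admissible* if $\sum_v|A_v|\le A_0$. With $v_1$ the first value of the level, define
$$w[A]=\sum_{v:A_v\ne0}|A_v|\,w_v^{\operatorname{sgn}A_v}+\tfrac12\Big(A_0-\sum_v|A_v|\Big)\big(w_{v_1}^++w_{v_1}^-\big). \tag{2}$$
This is a nonnegative combination of wires, and the same combination of their sizes equals $A$. Its weights depend only on the coefficients of $A$, so it can be built without evaluating the circuit.

We describe only the wire $w^+$ of a gate $\mathsf G(P,Q)$. The wire $w^-$ is built in the same way from $(-P,Q)$. Every input of the network ranges over $[-1,1]$.

### 5.3 The Twin Gadget

Here a wire of size $p$ has relaxed range $[-p,p]$. Level 0 uses one input $x$, with $w^+=2x$ and $w^-=0$. Every occurrence of $\sigma$ below denotes a separate neuron.

For admissible $A$, define the *copy*
$$C(A)=\sigma(2w[A])-\sigma(2w[A]).$$
Each new wire takes two layers. The first forms three copies that only this wire uses,
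$$X=C(7+8\kappa Q-P),\qquad Y=C(1+P),\qquad Z=C(11-4\kappa Q-P).$$
The second forms
$$w=\tfrac1{16}\big[\sigma(2+X+Y)-\sigma(2+X-Y)+\sigma(2Z)-\sigma(2Z)\big]. \tag{3}$$

### 5.4 The Pinned Gadget

Here a wire of size $p$ has relaxed range $[0,p]$. Every wire is built in two *colours*, $\chi\in\{0,1\}$, and $w_\chi[A]$ denotes (2) formed from wires of colour $\chi$. At level 0, $w^+$ is $1+x$ in colour 0 and $1-x$ in colour 1, while $w^-=0$ in both.

A new wire of colour $\chi$ uses two inputs $x',x''$ of its own and the combinations
$$U=w_\chi\big[1+\kappa Q-\tfrac P2\big],\quad V=w_{1-\chi}\big[3+7\kappa Q+\tfrac P2\big],\quad S=w_\chi\big[\tfrac{13}4-\kappa Q+\tfrac P2\big].$$
It is defined by
$$z=U-V-2+x'+x'',\qquad w=\tfrac18\big[\sigma(z)+2+x'-x''+S\big]. \tag{4}$$
To keep the network layered, we carry inputs forward as $\sigma(x+2)-2$ and carry $S$ as $\sigma(S+1)-1$.

### 5.5 The Complete Reduction

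Given an SLP, apply Lemma 5.1 and let $v$ be the output gate. Replacing all gates by twin gadgets gives the network
$$f=1+w_v^-,$$
which has $6T+1$ layers. Using pinned gadgets and reading colour 0 gives two further networks,
$$f'=1-w_v^-,\qquad f''=1+\sigma(4w_v^--2).$$

## 6 Theoretical Analysis

Proofs of Lemma 5.1 and of the results below are in Appendix A.

**Simulation.** The certified bound is the value of the program, up to a known positive factor.

**Theorem 6.1** (Simulation). *The networks $f$ and $f'$ can be constructed in polynomial time, and their parameters come from a fixed finite set of dyadic rationals. At the query $x_0=0$, $\epsilon=1$,*
$$\underline f_{\rm par}=\underline f_{\rm tri}=\theta_TN,\qquad \underline f'_{\rm zero}=\underline f'_{\rm ada}=\underline f'_{\rm tri}=\theta_TN.$$
*The network $f$ has one input and computes the constant 1.*

**Complexity.** Call a verifier *intermediate* if, for some fixed $R\in\{\mathrm{par},\mathrm{zero},\mathrm{ada}\}$, its bound always lies in $[\underline f_R,\underline f_{\rm tri}]$. By Lemma 3.1, all four rules are intermediate. So is any exact-arithmetic slope optimization that starts from adaptive CROWN and returns the best bound it finds.

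**Theorem 6.2** (Complexity).

1. *The verdict of every intermediate verifier is PosSLP-hard under polynomial-time many-one reductions. This remains true under the restriction $\max_t\|W^{(t)}\|_\infty\le\rho$, for any fixed $\rho>0$.*
2. *For $R\in\{\mathrm{par},\mathrm{zero},\mathrm{ada}\}$, $\mathrm{Verdict}_R$ is in $\mathrm P^{\rm PosSLP}$. It is therefore polynomial-time Turing equivalent to PosSLP.*
3. *It is PosSLP-hard to distinguish $\underline f_{\rm ada}=1$ from $\underline f_{\rm ada}=-1$.*

**Corollary 6.3.** *For $R\in\{\mathrm{par},\mathrm{zero},\mathrm{ada}\}$, an efficient protocol faithful to $R$ exists if and only if $\mathrm{PosSLP}\in\mathrm{BPP}$. If one exists, it can be made semi-honest secure.*

**Precision.** The next bound is unconditional. It applies to fixed-point endpoints and also to proof logs that store arbitrary rationals.

**Theorem 6.4** (Precision). *For every $T\ge1$ there is a network with one input, width at most 24, $L=6T+1$ layers and parameters from a fixed finite set, such that $\underline f_{\rm par}>0$ at the query $(0,1)$. If a derivation certifies this query using rational interval endpoints with denominators at most $2^n$, then*
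$$n>36(2^T-1)-8.$$

**Error Analysis.** Let $\rho=\max_t\|W^{(t)}\|_\infty$, and let $m$ be the total number of inputs and hidden neurons.

**Theorem 6.5** (Sharp amplification).

1. *Propagate the affine forms of rule par forward, rounding all coefficients of each pre-activation to $n_f$ fractional bits. The resulting bound differs from $\underline f_{\rm par}$ by at most*
$$(m+1)\,2^{-n_f}\sum_{t=0}^{L-1}(2\rho)^t.$$
*Hence $\underline f_{\rm par}$ can be approximated within $\delta$ in time polynomial in the instance length and $\log(1/\delta)$.*
2. *Changing one first-layer bias by $\delta$ changes $\underline f_{\rm par}$ by at most $(2\rho)^{L-1}|\delta|$. For every $L\ge2$ and $\rho>0$, this factor is the best possible over networks with weight norms at most $\rho$.*

Song et al. [2026] obtain errors of order $L\,2^{-n_f}$ for $\rho<1$ and $L^2\,2^{-n_f}$ for $\rho=1$. Their analysis uses the same slopes and intermediate bounds in the exact and the rounded run. Part 2 shows that polynomial amplification does not survive when those quantities respond to the error. It is exponential in the worst case for every $\rho>1/2$.

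Part 1 gives a guarantee that an efficient protocol can meet. Subtracting $\delta$ from the approximation yields a sound verifier that certifies whenever $\underline f_{\rm par}>2\delta$.

## 7 Worked Instances

We report exact calculations in place of experiments.

**A Single Gate.** For $P=Q=1$, the wire $w^+$ should have size $1+\kappa/(1+\kappa)=66/65$. In the twin gadget, the two differences in (3) have radii $6561/1040$ and $159/16$, whose sum is $16\cdot66/65$. In the pinned gadget, $u=33/64$ and $\alpha=33/520$, and the bracket in (4) has maximum $528/65=8\cdot66/65$.

**Required Precision.** The networks of Theorem 6.4 give the following values.

| Layers | Certified bound | Fractional bits needed |
|---|---|---|
| 7 | $2^{-36}$ | more than 28 |
| 13 | $2^{-108}$ | more than 100 |
| 19 | $2^{-252}$ | more than 244 |
| 61 | $2^{-36828}$ | more than 36,820 |

## 8 Conclusion

Reproducing the verdict of linear bound propagation is as hard as finding the sign of an arithmetic circuit. The parallel rule admits efficient additive approximation, while the adaptive rule is hard even to approximate. These are worst-case results, and they are consistent with the agreement observed on trained networks. They concern matching a specified verifier and do not rule out efficient sound substitutes. For the triangle rule we prove hardness only, and we leave its membership in $\mathrm P^{\rm PosSLP}$ open.

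## Appendix A: Detailed Analysis

### A.1 Proof of Lemma 5.1

Let $a,b$ be values on one level. On the next level, form
$$a_1=\mathsf G(a,\kappa a)=\frac{\kappa a}{1+\kappa^2a},\qquad b_1=\mathsf G(b,0)=\kappa b.$$
Since $1-\kappa a_1=1/(1+\kappa^2a)$, the following level can form
$$a_2=\mathsf G(b_1,-a_1)=\kappa^2b(1+\kappa^2a),\qquad b_2=\mathsf G(b_1,0)=\kappa^2b.$$
Thus $a_2-b_2=\kappa^4ab$, and a third level gives $\mathsf G(\kappa(a_2-b_2),0)=\kappa^6ab$. With separate gates for a second pair $a',b'$, the third level can instead give $\kappa^6(ab\pm a'b')$. Its numerator form then has norm $4\kappa\le1$.

We maintain that level $3t$ holds $\theta_tn_0,\dots,\theta_tn_t$. This is true for $t=0$. Since $n_0=1$, each old register equals $n_in_0$, and the new one equals $n_in_j$ or $n_in_0\pm n_jn_0$. Three further levels therefore produce all registers at the scale $\kappa^6\theta_t^2=\theta_{t+1}$. Each level has $O(T)$ gates. ∎

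### A.2 Analysis of the Twin Gadget

Call a family of wires $(w_i)$ *free with radii* $(p_i)$ if:

- **(F1)** under par, $w_i$ has centre 0 and radius $p_i$, and no symbol has a nonzero coefficient in two of the wires;
- **(F2)** the triangle polytope attains every vector of wire values in $\prod_i[-p_i,p_i]$.

For a free family, $c+\sum_i\beta_iw_i$ has range $c\pm\sum_i|\beta_i|p_i$ under both par and tri, by (F1), (F2) and Lemma 3.1. Neurons fed by a free family therefore receive the same intervals under both rules.

**Lemma A.1.** *At every level, the wires $w_v^\pm$ are free with radii $1\pm v$.*

*Proof.* The claim holds at level 0. Assume it for the previous level.

*First layer.* The three forms defining $X,Y,Z$ are admissible. Both neurons of a copy $C(A)$ have interval $[-2A,2A]$. If $A=0$, the copy vanishes under both rules. Otherwise $\alpha=1/2$ and $\mu=A/2$, so (1) gives
$$C(A)=\tfrac A2(\eta-\eta')$$
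with two new symbols. This proves (F1) for the family of all copies.

For (F2), take a point of the triangle polytope at which all previous wires vanish. Every pre-activation in the new layer is then zero. The two outputs of $C(A)$ range over $[0,A]$, independently of each other and of all other neurons in the layer. So the copies are free, and $C(A)$ has radius $A$.

*Second layer, (F1).* The radii of $X$ and $Y$ sum to $r=8(1+\kappa Q)>2$. Both pre-activations $2+X\pm Y$ have interval $[2-r,2+r]$. They share the parameters $\alpha=(r+2)/(2r)$ and $\mu=\alpha(r-2)/2$. The difference of their outputs is $2\alpha Y+\mu(\eta-\eta')$, which has centre 0 and radius
$$2\alpha(1+P)+2\mu=\alpha(r+2P)=\frac r2+1+P+\frac{2P}r. \tag{5}$$
The other difference in (3) has centre 0 and radius $11-4\kappa Q-P$, on two new symbols. Hence $w$ has centre 0 and radius
$$\frac1{16}\Big[16+\frac{P}{4(1+\kappa Q)}\Big]=1+\mathsf G(P,Q).$$
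It involves only the symbols of its own $Y$ and four new symbols. This proves (F1).

*Second layer, (F2).* Put $p=1+P\in[0,2]$. The radius of $X$ exceeds 5, so we may choose $X=p-2$, $Y=\pm p$ and $Z=0$. The first two pre-activations in (3) are then $(2p,0)$ or $(0,2p)$. Give the neuron at 0 the output 0, and place the other on its chord, at
$$\alpha(2p-2+r)=\alpha(r+2P).$$
This attains either sign of (5). At $Z=0$, the second difference independently attains either sign of its radius. So $w$ attains both endpoints of its range.

Different wires use different members of the free family of copies. Every vertex of the box is therefore attained, and convexity gives the whole box. ∎

### A.3 Analysis of the Pinned Gadget

**Lemma A.2.** *At every level:*

- **(P1)** *zero and ada have built the same polytope, and on it every wire $w_v^\pm$ lies in $[0,1\pm v]$;*
- **(P2)** *for each colour, the triangle polytope has a point at which all wires of that colour equal their sizes and all wires of the other colour vanish.*

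*Proof.* Both statements hold at level 0, using $x=\pm1$. Assume them for the previous level.

The three forms defining $U,V,S$ are admissible. The carrying neurons have pre-activation at least 1, so each rule treats them exactly. Inputs that have only been carried so far can be set freely in $[-1,1]$ without affecting any wire.

By (P1), the pre-activation $z$ in (4) lies between
$$\ell=-7-7\kappa Q-\tfrac P2\qquad\text{and}\qquad u=1+\kappa Q-\tfrac P2.$$
The two points of (P2), with $x'=x''=\pm1$, attain these values in the triangle polytope. By Lemma 3.1, $[\ell,u]$ is the interval under zero, ada and tri. We have $0<u<2$ and $u+\ell<0$, so ada chooses $h\ge0$ and agrees with zero. Also
$$\alpha=\frac{u}{8(1+\kappa Q)}=\frac18-\frac{P}{16(1+\kappa Q)}.$$

For (P1), the terms $h$, $2+x'-x''$ and $S$ are nonnegative, so $w\ge0$. The chord and the inequality $z\le u-2+x'+x''$ give
$$h+x'-x''\le u-2\alpha+(1+\alpha)x'-(1-\alpha)x''\le u-2\alpha+2.$$
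Therefore
$$8w\le u-2\alpha+4+\Big(\frac{13}4-\kappa Q+\frac P2\Big)=8+\frac{P}{8(1+\kappa Q)},$$
which says $w\le1+\mathsf G(P,Q)$.

For (P2), start from the previous point for colour $\chi$. In each gadget of colour $\chi$, the combinations $U$ and $S$ are maximal and $V=0$. Set $(x',x'')=(1,-1)$ and put $h$ on the chord. The upper bounds above then hold with equality.

In each gadget of the other colour, $U=S=0$. Set $(x',x'')=(-1,1)$. Then $z=-V-2<0$, so $h=0$ satisfies the triangle constraints and gives $w=0$. ∎

### A.4 Simulation and Complexity

**Proof of Theorem 6.1.** Let $v=\theta_TN$ be the output value. By Lemma A.1, the minimum of $1+w_v^-$ is $1-(1-v)=v$ under par and tri. By Lemmas A.2 and 3.1, the minimum of $1-w_v^-$ is $v$ under zero, ada and tri.

In the actual twin network, every copy is identically zero. Hence (3) is identically zero and $f\equiv1$.

Each combination (2) has boundedly many terms, with coefficients from a fixed finite set of dyadic rationals. The same holds for each row of each weight matrix, and the biases also come from such a set. Both networks have polynomial size and are built without evaluating the circuit. ∎

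**Proof of Theorem 6.2.** (1) An intermediate verifier returns exactly $\theta_TN$ on $f$ if its reference rule is par, and on $f'$ otherwise. It certifies the query if and only if $N>0$.

The weight norms of these networks are bounded by an absolute constant. Replacing $(W^{(t)},b^{(t)})$ by $(\tau W^{(t)},\tau^tb^{(t)})$ multiplies all bounds in layer $t$ by $\tau^t$, under each of the four rules. A small dyadic constant $\tau>0$ therefore enforces the norm restriction and preserves the verdict.

(2) Backward substitution uses polynomially many arithmetic operations and comparisons. Store each rational as a pair of SLPs, one for its numerator and one for its denominator, sharing registers. Each arithmetic operation adds $O(1)$ instructions, and each comparison takes $O(1)$ calls to PosSLP.

(3) Replace $N$ by $2N-1$, which preserves positivity and is nonzero. In $f''$, the last neuron has $\ell=-2$ and $u=2-4v>0$, so $u+\ell=-4v\ne0$. If $v>0$, its lower constraint is $h\ge0$ and the bound is 1. If $v<0$, its lower constraint is $h\ge z$ and the bound is $1+\ell=-1$. ∎

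**Proof of Corollary 6.3.** One machine can simulate both parties and the dealer. An efficient faithful protocol thus puts $\mathrm{Verdict}_R$, and hence PosSLP, in BPP.

Conversely, if PosSLP is in BPP, then so is $\mathrm{Verdict}_R$ by Theorem 6.2(2). Amplify the algorithm to negligible error. Given dealer-supplied multiplication triples, every polynomial-size randomized circuit has an efficient semi-honest two-party protocol, by the construction of Goldreich et al. [1987]. ∎

### A.5 Precision

**Proof of Theorem 6.4.** Starting from 1, apply the three-level product of Appendix A.1 with $a=b$, $T$ times, keeping only the latest value. This circuit has at most two gates per level and output $\theta=\theta_T$. Each gate has two wires, and each wire uses at most six neurons per layer. The twin network therefore has width at most 24, and $\underline f_{\rm par}=\theta>0$.

The final wire $w^-$ is built from $P=-64\theta$ and $Q=0$, so its copy $Z$ has radius $11+64\theta$. The two neurons $\sigma(2Z)$ have triangle interval $\pm(22+128\theta)$. By Lemma 3.1, their endpoints in any derivation exceed 22 in magnitude. With denominators at most $2^n$, those magnitudes are at least $22+2^{-n}$. By convexity, the set assigned to each of these neurons contains the point
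$$(z,h)=(0,\;11+2^{-n-1}).$$

Take the point of the triangle polytope constructed in Lemma A.1 that minimizes $w^-$. There $Z=0$, the subtracted neuron $\sigma(2Z)$ has output $11+64\theta$, and the network output is $\theta$. Change that neuron's output to $11+2^{-n-1}$. It lies in the last hidden layer, so the new point is in the derivation's relaxed set. The network output becomes
$$\theta+\frac{64\theta-2^{-n-1}}{16}=5\theta-2^{-n-5}.$$
Certification therefore requires $2^{-n}<160\,\theta<2^8\theta$, which is the claimed bound. ∎

### A.6 Error Analysis

Give affine forms the norm $\|z\|=|c|+\|g\|_1$. Let $H$ map a pre-activation form to its output form under par.

**Lemma A.3.** *$H$ is 2-Lipschitz.*

*Proof.* Put $r=\|g\|_1$. The map $H$ is the identity for $c\ge r$ and zero for $c\le-r$. For $|c|<r$, its centre, old coefficients and new coefficient are
$$H=\Big(\frac{(c+r)^2}{4r},\ \ \frac{c+r}{2r}\,g,\ \ \frac{r^2-c^2}{4r}\Big).$$
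These formulas join continuously, including at the origin. Write $\lambda=c/r$ and treat $c,r,g$ as separate variables. Then
$$\partial_cH=\Big(\frac{1+\lambda}2,\ \frac g{2r},\ -\frac\lambda2\Big),\qquad \partial_rH=\Big(\frac{1-\lambda^2}4,\ -\frac{\lambda g}{2r},\ \frac{1+\lambda^2}4\Big).$$
Their norms are $1+\max(\lambda,0)$ and $(1+|\lambda|)/2$. The explicit dependence on $g$ has operator norm $(1+\lambda)/2$.

Along a line segment, $c$ and $r$ are piecewise linear and $|\dot r|\le\|\dot g\|_1$. On each unstable piece we obtain
$$\|\dot H\|\le\big(1+\max(\lambda,0)\big)\big(|\dot c|+\|\dot g\|_1\big)\le2\|\dot z\|.$$
On stable pieces, $\|\dot H\|\le\|\dot z\|$. Integrating over the finitely many pieces proves the claim. ∎

**Proof of Theorem 6.5.** Let $E_t$ be the largest error in a pre-activation form of layer $t$. Rounding one form adds an error of at most $\Delta=(m+1)2^{-n_f}$. By Lemma A.3,
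$$E_1\le\Delta,\qquad E_{t+1}\le2\rho E_t+\Delta.$$
The final bound $c-\|g\|_1$ is 1-Lipschitz in the output form, which gives the estimate in part 1. Since $\|H(z)\|\le2\|z\|$, all integer parts have polynomial length. Each layer can thus be computed exactly from the rounded previous layer, and then rounded, in polynomial time.

The same recurrence with $E_1=|\delta|$ and no rounding gives the upper bound in part 2.

For sharpness, fix $0<a\le1$. Take inputs $x_1,\dots,x_{L-1}\in[-1,1]$ and carry $y_t=1+x_t$ forward through active neurons. For $\delta\ge0$, define
$$z_1=ay_1-\delta,\qquad z_{t+1}=\sigma(z_t)-ay_t+ay_{t+1}\quad(1\le t<L),$$
with $y_L=0$ and output $z_L$. Every row has $\ell_1$-norm at most $1+2a$.

Write the form of $z_t$ as $ay_t+e_t$. The form $e_t$ does not involve $x_t,x_{t+1},\dots$. Let $s_t=-\min e_t$, so that the lower bound of $z_t$ is $-s_t$ and $s_1=\delta$. At $\delta=0$, every $e_t$ vanishes. By continuity, as $\delta\downarrow0$ we have $s_t\to0$, and the upper bound $u_t$ tends to $2a$ for $t<L$.

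For small $\delta>0$, if $s_t>0$ then $z_t$ is unstable, with $\alpha_t=u_t/(u_t+s_t)$. By (1),
$$e_{t+1}=\alpha_te_t-(1-\alpha_t)\,a\,y_t+\mu_t(1+\eta_{\rm new}).$$
The three terms involve disjoint symbols, so their minima add:
$$s_{t+1}=\alpha_ts_t+2a(1-\alpha_t)=s_t\,\frac{u_t+2a}{u_t+s_t}=(2+o(1))\,s_t.$$
Thus $\underline f_{\rm par}$ moves from 0 to $-(2^{L-1}+o(1))\,\delta$.

Finally, multiply the first layer, including its biases and the perturbation, by $\rho$. Multiply each later layer, which has no bias, by $\rho/(1+2a)$. All weight norms are now at most $\rho$. By homogeneity, the ratio of the change in the bound to the change in the bias tends to
$$\Big(\frac{2\rho}{1+2a}\Big)^{L-1}.$$
Letting $a\downarrow0$ completes the proof. ∎
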